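# A Coding Theorem for Learning an Arbitrary Unknown Source Through Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal of length $n$ is drawn from an unknown source and observed through a memoryless channel. The asymptotic equipartition property (AEP) suggests that learning from such data takes about $e^{nI}$ examples, where $I$ is the mutual information rate. We determine the exact exponent for every finite-alphabet source and every memoryless channel, without assuming stationarity or a parametric model. It is the Gács–Körner common information rate $K$ of the signal and the observation, which can vanish when $I$ is large. Above this rate, universal procedures that know nothing about the source learn the law of the observations in total variation, and attain the Bayes risk for every finite-alphabet target and per-symbol loss. Below it every procedure fails, even one that is told the law of all but $o(n)$ symbols. We also find the optimal error at all but countably many rates. The main step is a structure theorem: every noisy source is approximately a mixture of laws with polynomial-length descriptions, indexed by a variable common to the signal and the observation.

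## 1. Introduction

Neural networks for denoising and other inverse problems are trained on far fewer examples than there are plausible signals. Statistical learning theory usually explains such success by restricting the hypothesis class or the family of data distributions. Information theory suggests a different question. Is there an information measure of the data that determines the sample complexity, as entropy determines the compression rate?

For noiseless data, Wyner and Ziv [1] connected the training length of a universal classifier with the size of the typical set. Work on the information bottleneck bounds generalization through the information retained by a representation [2, 3]. Pereg [4] considered observations $y=g(x)+w$, with $g$ possibly unknown, and argued from the AEP that $e^{nI}$ examples suffice. That argument assumes that the signal can be recovered from the observation. The same paper calls $\frac1n\log m$ the *learning rate* of a sample of size $m$, and leaves open its connection with the coding theorems.

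In this work we prove a coding theorem for the learning rate. We define a function $\Gamma(R)$, the tail of the spectrum of information *common* to the signal and the observation. We show that $\Gamma(R)$ is the optimal error with $e^{nR}$ examples, in a local minimax sense, at every source. The source may have exponentially many free parameters, yet a learner that knows only the noise law attains this error.

## 2. Background

Logarithms are natural. We write $U-S-Y$ for a Markov chain, and $\imath(A;B|C)$ for the information density, whose mean is $I(A;B|C)$. Every information density $\xi$ satisfies $\mathbb Ee^{-\xi}\le1$. Hence, for $a>0$,

$$\Pr[\xi<-a]\le e^{-a},\qquad \Pr[\xi>a]\le(\mathbb E\xi+1)/a.\tag{1}$$

For a finite alphabet $\mathcal V$, let $d_H$ be Hamming distance on $\mathcal V^n$, and let $\bar d(\mu,\nu)$ be the minimum of $\mathbb E d_H/n$ over couplings. For $x\le1/2$ put $\phi(x)=h_2(x)+x\log|\mathcal V|$, where $h_2$ is binary entropy. A ball of radius $xn$ has at most $e^{n\phi(x)}$ points. By Fano's inequality, $\mathbb Ed_H(V,V')\le xn$ implies $H(V|V')\le n\phi(x)$.

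We use the following known results.

**Theorem 1 (product measures [5, 6]).**

(a) A product law $\mu$ satisfies $\bar d(\nu,\mu)^2\le D(\nu\|\mu)/2n$. Consequently, if $\mu(B)\ge e^{-\eta n}$, the $2\sqrt\eta\,n$-neighborhood of $B$ has measure at least $1-e^{-2\eta n}$.

(b) Let the pairs $(V_i,Y_i)$ be independent, with laws from a fixed finite list of finite-alphabet laws whose bipartite support graphs are connected. There is $c>0$, depending only on the list, such that $I(U;Y)\le(1-c)I(U;V)$ whenever $U-V-Y$.

A law $\mu$ on $\mathbb R^N$ satisfies LSI($c$) if $D(\nu\|\mu)\le\frac c2\mathbb E_\nu|\nabla\log\frac{d\nu}{d\mu}|^2$ for all $\nu$. Below, $Z$ is an independent standard Gaussian vector.

**Theorem 2 (log-Sobolev inequalities [7, 8, 9]).**

(a) LSI($c$) holds if $-\nabla^2\log\mu\succeq \mathrm{Id}/c$. It is preserved by products, and it implies $\log\mathbb E_\mu e^{\langle a,x-\mathbb Ex\rangle}\le c|a|^2/2$.

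(b) If $|A|\le b$, the law of $A+Z$ satisfies LSI($c(b)$), where $c(b)$ depends only on $b$.

(c) If the law of $G$ satisfies LSI($c$), then $I(U;G+\sqrt tZ)\le\frac c{c+t}I(U;G)$.

**Theorem 3 (Moreau and Lasry–Lions envelopes [10]).** Let $f$ be $\Lambda$-Lipschitz on $\mathbb R^N$, and put $Q_uf(x)=\inf_z\{f(z)+|x-z|^2/2u\}$ and $Q_0f=f$.

(a) $Q_uf$ is $\Lambda$-Lipschitz and $0\le f-Q_uf\le u\Lambda^2/2$. If $f$ is convex, then $\nabla Q_uf$ is $1/u$-Lipschitz and $u\mapsto Q_uf(x)$ is convex.

(b) The function $\tilde f=-Q_u(-Q_{2u}f)$ is $\Lambda$-Lipschitz, has a $1/u$-Lipschitz gradient, and satisfies $0\le f-\tilde f\le u\Lambda^2$.

**Theorem 4 (strong functional representation [11]).** A pair $(S,U)$ with $I=I(S;U)<\infty$ can be realized so that $U$ is a function of $(S,\Omega)$, where $\Omega$ is independent of $S$ and $H(U|\Omega)\le I+\log(I+1)+4$.

## 3. Common Information Perspective on Sample Complexity and Generalization Error

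Fix a finite alphabet $\mathcal S$ and a channel $W$ from $\mathcal S$ to a standard Borel space $\mathcal Y$. A *source* is any sequence of laws $P_n$ on $\mathcal S^n$. The signal is $S\sim P_n$, and the observation $Y\in\mathcal Y^n$ results from $n$ independent uses of $W$.

In the unsupervised problem, the learner receives $m$ independent copies of $Y$ and outputs a law $\hat P$. Its error is $\mathbb E\,\mathrm{TV}(\hat P,P_Y)$.

In the supervised problem there is also a target $X\in\mathcal X^d$ with $X-S-Y$. The alphabet size $q=|\mathcal X|$ is fixed, while $d$ and the joint law of $(X,S)$ are arbitrary. This includes $Y=g(X)+w$, with any unknown quantized map $g$ and any i.i.d. noise $w$. The training set $\Psi$ consists of $m$ independent copies of $(Y,X)$. For a loss $\ell:\mathcal X^2\to[0,1]$, the generalization error of a predictor $h$ is

$$\mathcal L(h)=\mathbb E\,\frac1d\sum_{j=1}^d\ell(h_j(Y),X_j).$$

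We compare it with the Bayes risk $\mathcal L^*=\min_h\mathcal L(h)$.

**Definition (common information spectrum).** Put

$$\Gamma_n(R,\alpha)=\sup\big\{\Pr[\imath(U;S)>nR]:\ U-S-Y,\ \ I(U;S|Y)\le\alpha n\big\},$$

$$\Gamma(R)=\lim_{\alpha\downarrow0}\limsup_{n\to\infty}\Gamma_n(R,\alpha),\qquad K=\inf\{R>0:\Gamma(R)=0\}.$$

The constraint says that the noise destroys almost none of the information that $S$ carries about $U$. The maximum of $I(U;S)$ at $\alpha=0$ is the common information of Gács and Körner [12], and the relaxation $\alpha>0$ appears in the common randomness capacity [13]. Thus $K$ is an information-spectrum version of their quantity.

Our first result describes the structure of an arbitrary noisy source.

**Theorem 5 (decomposition of a noisy source).** Fix a finite alphabet $\mathcal V$ and $\delta>0$. There is a constant $C$ such that, for all large $n$, some set $\mathcal D_n$ of at most $\exp(n^C)$ laws on $\mathcal V^n$ has the following property. Whenever the coordinates of $V\in\mathcal V^n$ are independent given a discrete variable $S$, there is $U$ with $U-V-S$ and

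$$I(U;V|S)\le\delta n,\qquad \mathbb E\min_{\nu\in\mathcal D_n}\bar d(P_{V|U},\nu)\le\delta.$$

The members of the dictionary $\mathcal D_n$ are rounded images of a Gaussian vector under polynomial maps of bounded degree. The next result passes from $\bar d$ to total variation. We write $\|\cdot\|_1$ for the $L^1$ norm of a signed measure.

**Theorem 6 (universal covering).** Fix $W$ and $R,\alpha>0$. For all large $n$, some set $\mathcal F$ of finite measures on $\mathcal Y^n$, with $\log|\mathcal F|\le e^{n(R+\alpha)}$, has the following property. For every $P_n$ there is an event $\mathcal E$, possibly involving additional randomness, such that

$$\Pr[\mathcal E^c]\le\Gamma_n(R,\alpha)+\alpha,$$

and, for every $f:\mathcal S^n\to[0,1]$,

$$\min_{\varphi\in\mathcal F}\big\|\,\mathbb E[f(S);\,\mathcal E,\,Y\in\cdot\,]-\varphi\,\big\|_1\le 2/n.$$

A converse has to allow some uncertainty about the source, since an estimator tailored to $P_n$ needs no data. We allow very little. An *extension* of the source is a signal $(S,T)$ of length $n+o(n)$ whose first $n$ symbols have exactly the law $P_n$. The whole signal passes through $W$. In the next two theorems, $\Gamma$ refers to the original source, and $\Gamma(R-)$ is its left limit.

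**Theorem 7 (universal learning).** There is an estimator $\hat P$ depending only on $W$, and a learner $h_\Psi$ depending only on $W$ and $\ell$, with the following property. For every source, extension and target, and for $m=\lceil e^{nR}\rceil$ with $R>0$,

$$\limsup_n\mathbb E\,\mathrm{TV}(\hat P,P_Y)\le\Gamma(R-),\qquad \limsup_n\big(\mathbb E\mathcal L(h_\Psi)-\mathcal L^*\big)\le\Gamma(R-).$$

**Theorem 8 (converse at every source).** Fix a source, $0<R<R'$ and $m=\lceil e^{nR}\rceil$. The following hold even for procedures that know $P_n$.

(a) Every estimator has $\limsup_n\mathbb E\,\mathrm{TV}(\hat P,P_Y)\ge\Gamma(R')$ on some extension.

(b) For every learner there are an extension and a $q$-ary label such that, under 0–1 loss, $\mathcal L^*\to0$ and $\limsup_n\mathbb E\mathcal L(h_\Psi)\ge(1-1/q)\Gamma(R')$.

Theorems 5–8 are proved in the Appendices. Since $\Gamma$ is monotone, it equals the optimal error at all but countably many rates. In the supervised problem this refers to the supremum over alphabet sizes and losses.

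**Definition (optimal learning rate).** Let $\mathcal R^*$ be the infimum of the rates at which some procedure has vanishing error on every extension. In the supervised problem, we require vanishing excess risk for every target and loss.

**Corollary 9 (coding theorem for learning).** In both problems, for every source and channel,

$$\mathcal R^*=K.$$

Moreover, let $\bar I$ be the limit superior in probability of $\imath(S;Y)/n$.

(a) $K\le\bar I$, with equality if $S$ can be recovered from $Y$ with vanishing error probability.

(b) Suppose that $J-S-Y$, where $J$ takes at most $e^{nr}$ values. Suppose also that, for some fixed $c>0$, $I(U;Y|J)\le(1-c)I(U;S|J)$ whenever $(U,J)-S-Y$. Then $K\le r$.

*Proof.* The identity follows from Theorems 7 and 8. For (a), apply (1) to

$$\imath(U;S)=\imath(S;Y)-\imath(S;Y|U)+\imath(U;S|Y).$$

If $S$ is recoverable, then $H(S|Y)=o(n)$, so we may take $U=S$, and $\imath(S;S)\ge\imath(S;Y)$.

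For (b), take $U$ independent of $(J,Y)$ given $S$. Then $cI(U;S|J)\le I(U;S|Y,J)\le I(U;S|Y)$. Now apply (1) to $\imath(U;S)\le-\log P(J)+\imath(U;S|J)$. ∎

Part (a) confirms the rate proposed in [4] under the recoverability assumption made there, and shows that it is then optimal. In general, mutual information does not determine the learning rate. Over a noisy binary symmetric channel, uniform bits and a capacity-achieving code have the same $\bar I$. The first has $K=0$, and the second has $K=\bar I$.

Part (b) with $r=0$ says that a strong data processing inequality alone implies learnability from $e^{o(n)}$ examples. No description of the source is needed.

The closest earlier guarantees need more knowledge or more structure. Koehler, Lee and Vuong [14] show that about $k$ examples suffice to initialize a Markov chain with a $k$th-order spectral gap, provided its transitions are known or estimated separately. HaoChen et al. [15] control prediction through the spectrum of an augmentation graph, and learn its eigenvectors within a given model class. Baliga [16] obtains the finer sample complexity $n^{\Theta(\sqrt n)}$ in total variation, for laws on $\mathbb R^n$ with bounded curvature and bounded posterior covariances.

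Theorem 5 is related to the decompositions into nearly product measures of Eldan and Gross [17] and Austin [18]. Allowing components that are far from product measures is what lets us take the mixture index to be common information.

## 4. Conclusions and Discussion

We have shown that the exponential cost of learning from noisy data is set by the information that the signal and the observation have in common. The remaining dependence, however it was generated, is handled by a fixed dictionary at subexponential cost. This gives a precise form to the suggestion in [4] that a dictionary could represent the typical set.

The results concern exponents. The constants are large, and the procedures are not computationally efficient. We have assumed a quantized signal and a known noise law, and the supervised result is for per-symbol losses. General block losses, and the subexponential behavior when $K=0$, are not determined here.

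## Appendix A

**Proof of Theorem 5**

Put $N=|\mathcal V|n$ and $b=2\sqrt2(6+\sqrt{|\mathcal V|})/\delta$, and take $c=c(b)$ from Theorem 2(b). Fix $\beta\in(0,1)$ with $6\sqrt\beta\le\delta/2$ and $131(c+1)\beta\le\delta$. Constants $C$ depend only on $|\mathcal V|$ and $\delta$.

Encode $v\in\mathcal V^n$ as $\mathsf e(v)\in\mathbb R^N$, replacing each symbol by $b$ times its indicator vector. Let $\mathsf r:\mathbb R^N\to\mathcal V^n$ select the largest entry of each block. A wrongly rounded block contributes at least $b^2/2$ to the squared distance. Since $\min(1,a^2)\le a$ for $a\ge0$,

$$\frac1nd_H(\mathsf r(x),v)\le\frac{\sqrt2\,|x-\mathsf e(v)|}{b\sqrt n}.\tag{2}$$

Let $G=\mathsf e(V)+Z$. Its law is $\mu=e^F\gamma$, where $\gamma$ is standard Gaussian and

$$F(x)=\log\mathbb Ee^{\langle x,\mathsf e(V)\rangle-b^2n/2}$$

is convex and $b\sqrt n$-Lipschitz.

**Step 1: a smooth law near $\mu$.** We find $u\in[1/C,1]$ and a law $\tilde\mu=e^\Phi\gamma$, with $\Phi$ smooth, such that

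$$|\nabla\Phi|\le(3b+1)\sqrt n,\qquad\|\nabla^2\Phi\|\le4/u,\qquad \mathsf W_1(\mu,\tilde\mu)\le3\beta u\sqrt n.\tag{3}$$

Here $\mathsf W_1$ is the Euclidean Wasserstein distance. Step 5 will need this distance to be small relative to $u\sqrt n$.

The function $a(u)=\mathbb E_\mu[F-Q_uF]/u$ takes values in $[0,b^2n/2]$. By telescoping, some $u=2^{-j}$ with $1\le j\le\lceil b^2/\beta^2\rceil$ has $a(u)-a(2u)\le\beta^2n/2$. Put

$$\rho=e^{2Q_uF-Q_{2u}F}\gamma.$$

Convexity in $u$ gives $\rho\le\mu$, so $\rho$ has mass at most one. Also,

$$D(\mu\|\rho):=\mathbb E_\mu\log\frac{d\mu}{d\rho}=2u\big(a(u)-a(2u)\big)\le\beta^2un.$$

We correct $\rho$ by a maximum likelihood tilt, in the spirit of the regularity lemma of [19]. Let $\mathcal Z$ be the convex set of $\beta\sqrt n$-Lipschitz functions that vanish at $0$ and have a $1/u$-Lipschitz gradient. For $\zeta\in\mathcal Z$, let $\rho_\zeta$ be the probability law proportional to $e^\zeta\rho$. By Arzelà–Ascoli and dominated convergence, some $\zeta$ minimizes $D(\mu\|\rho_\zeta)$. First-order optimality gives, for every $\zeta'\in\mathcal Z$,

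$$(\mathbb E_\mu-\mathbb E_{\rho_\zeta})\zeta'\le(\mathbb E_\mu-\mathbb E_{\rho_\zeta})\zeta=D(\mu\|\rho)-D(\mu\|\rho_\zeta)-D(\rho_\zeta\|\rho)\le\beta^2un.$$

By Theorem 3(b), every $\beta\sqrt n$-Lipschitz $f$ therefore satisfies $(\mathbb E_\mu-\mathbb E_{\rho_\zeta})f\le2\beta^2un$. Kantorovich duality gives $\mathsf W_1(\mu,\rho_\zeta)\le2\beta u\sqrt n$. Mollifying $2Q_uF-Q_{2u}F+\zeta$ at a sufficiently small scale and normalizing yields (3).

**Step 2: Langevin dynamics.** Consider the stationary diffusion

$$d\xi_s=(\nabla\Phi(\xi_s)-\xi_s)\,ds+\sqrt2\,dB_s,\qquad\xi_0\sim\tilde\mu,$$

with transition densities $p_s(x,y)$. Its drift is $L$-Lipschitz, where $L=5/u\le C$. Integration by parts gives $\mathbb E|\xi_0|^2=N+\mathbb E\langle\xi_0,\nabla\Phi(\xi_0)\rangle$, so $\mathbb E|\xi_0|^2\le Cn$.

Adding $(1-s)(x'-x)$ to a path started at $x$ moves its start to $x'$ and fixes its position at time $1$. Girsanov's theorem then gives

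$$D\big(p_1(x,\cdot)\|p_1(x',\cdot)\big)\le(1+L)^2|x-x'|^2/4.$$

By convexity of divergence, $I(\xi_0;\xi_1)\le Cn$.

Put $\imath_s(x,y)=\log(p_s(x,y)/\tilde\mu(y))$. The entropy dissipation identity [7] states that

$$-\frac d{ds}I(\xi_0;\xi_s)=\mathbb E|\nabla_y\imath_s(\xi_0,\xi_s)|^2.$$

As in [20], we select a time at which the dissipation is small. There is $\tau\in[1,C]$ such that $U_0=\xi_0$ and $\tilde G=\xi_\tau$ satisfy

$$\mathbb E|\nabla_y\imath_\tau(U_0,\tilde G)|^2\le\beta n.\tag{4}$$

**Step 3: the dictionary.** The Euler scheme with $k_0$ steps on $[0,\tau]$ has output $\Xi_{U_0}(\omega)$. Here $\omega\in\mathbb R^{k_0N}$ is the vector of normalized Brownian increments, which is standard Gaussian and independent of $U_0$.

Stationarity gives $\mathbb E|\xi_s-\xi_{s'}|^2\le Cn|s-s'|$ on $[0,\tau]$. By Gronwall's inequality, the mean squared error of the scheme is at most $Cn/k_0$. Fix a constant $k_0$ making it at most $n$. Every map $\Xi_x$ is Lipschitz in $\omega$, with constant $\sqrt{2\tau}\,e^{L\tau}\le C$.

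A $\Lambda$-Lipschitz scalar function has Hermite weight at most $\Lambda^2/j_0$ above degree $j_0$. So, for a constant $j_0$, every $\Xi_x$ is within $\sqrt n$ in Gaussian $L^2$ of its projection onto the polynomial maps of degree at most $j_0$. These maps form a space of dimension at most $N(k_0N+1)^{j_0}$.

Take a $1$-net of the ball of radius $n$ in this space, with at most $\exp(n^C)$ elements. Let $\mathcal D_n$ consist of the laws of $\mathsf r(\Theta(\omega))$ for $\Theta$ in the net. It does not depend on the law of $V$.

The projection of $\Xi_x$ is within $1+\|\Xi_x\|_2^2/n$ of a net element $\Theta_x$, and $\mathbb E\|\Xi_{U_0}\|_2^2\le Cn$. For large $n$, therefore,

$$\mathbb E|\Theta_{U_0}(\omega)-\tilde G|\le3\sqrt n.\tag{5}$$

**Step 4: the variable $U$.** Generate $G$ from $\tilde G$ by an optimal $\mathsf W_1$ coupling, and then $(V,S)$ from $G$, using fresh randomness each time. By (3) and (5),

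$$\mathbb E|\Theta_{U_0}(\omega)-\mathsf e(V)|\le(6+\sqrt{|\mathcal V|})\sqrt n.$$

Hence (2) gives $\mathbb E\,\bar d(P_{V|U_0},\mathcal D_n)\le\delta/2$.

Let $\mathcal A=\{|G-\tilde G|\le\sqrt\beta\,u\sqrt n\}$, so that $\Pr[\mathcal A^c]\le3\sqrt\beta$. Set $U=U_0$ on $\mathcal A$, and let $U$ be a new symbol $\perp$ otherwise. Then $U-G-V-S$. The laws $P_{V|U=x}$ and $P_{V|U_0=x}$ differ in total variation by at most $\Pr[\mathcal A^c|U_0=x]$. Thus

$$\mathbb E\,\bar d(P_{V|U},\mathcal D_n)\le\delta/2+6\sqrt\beta\le\delta.$$

**Step 5: the information bound.** Put $t=u/8$. With one fresh standard Gaussian vector $Z'$, let $G'=G+\sqrt tZ'$ and $\tilde G'=\tilde G+\sqrt tZ'$.

Let $\pi_y$ be the law of $\tilde G$ given $\tilde G'=y$. By (3), $-\nabla^2\log\pi_y\succeq\mathrm{Id}/(2t)$, so $\pi_y$ satisfies LSI($2t$). Conditioning also on $U_0=x$ gives a law $\pi_{x,y}$ proportional to $e^{\imath_\tau(x,\cdot)}\pi_y$. Write $D_{x,y}=D(\pi_{x,y}\|\pi_y)$. The log-Sobolev inequality and (4) give

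$$I(U_0;\tilde G|\tilde G')=\mathbb ED_{U_0,\tilde G'}\le\beta tn.\tag{6}$$

Let $\jmath(x,y)$ be the information density of $(U_0,\tilde G')$, and let $\bar g$ be the mean of $\pi_y$. For every vector $a$,

$$\jmath(x,y+a)-\jmath(x,y)=\log\int e^{\langle a,g-\bar g\rangle/t}\,\pi_{x,y}(dg)-\log\int e^{\langle a,g-\bar g\rangle/t}\,\pi_y(dg).$$

The second logarithm is at most $|a|^2/t$, by Theorem 2(a). The first is at least $-D_{x,y}-|a|^2/t$, by Jensen's inequality, the Donsker–Varadhan inequality and Theorem 2(a). Therefore

$$\jmath(x,y)-\jmath(x,y+a)\le D_{x,y}+2|a|^2/t.\tag{7}$$

Compare the law of $U$ given $(G,\tilde G,G')$ with the kernel $\frac12\delta_\perp+\frac12e^{\jmath(x,G')}\tilde\mu(dx)$, which depends only on $G'$. This gives

$$I(U;G|G')\le\log2+\mathbb E\big[\imath_\tau(U_0,\tilde G)-\jmath(U_0,\tilde G');\mathcal A\big]+\mathbb E\big[\jmath(U_0,\tilde G')-\jmath(U_0,G');\mathcal A\big].$$

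Given $(G,\tilde G,Z')$, the first difference has mean $D(P_{U_0|\tilde G}\|P_{U_0|\tilde G'})\ge0$. So the first expectation is at most $\beta tn$, by (6). By (6) and (7), the second is at most $\beta tn+2\beta u^2n/t=129\beta tn$. Hence $I(U;G|G')\le131\beta tn$ for large $n$.

Given $S$, the blocks of $G$ are independent, so its conditional law satisfies LSI($c$). By Theorem 2(c) and the chain $U-G-(S,G')$,

$$\frac t{c+t}I(U;G|S)\le I(U;G|S)-I(U;G'|S)=I(U;G|G',S)\le I(U;G|G').$$

We conclude that $I(U;V|S)\le I(U;G|S)\le131(c+1)\beta n\le\delta n$. ∎

## Appendix B

**Proof of Theorem 6**

**Step 1: reduction to finite outputs.** We use a channel upgrade, an idea from [21]. Let $\lambda=\sum_sW(\cdot|s)$ and $w_s=dW(\cdot|s)/d\lambda$. Round each coordinate of $w(y)\in[0,1]^{\mathcal S}$, randomly and without bias, to an adjacent point of a fine grid. Let $r(z|y)$ be the law of the result.

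Given an input letter $s$, let $(\bar Y_i,Y_i)$ have law $z_s\,r(z|y)\lambda(dy)$. Then $Y_i\sim W(\cdot|s)$, the letter $\bar Y_i$ has a finite alphabet, and $S-\bar Y-Y$. Comparison with the kernel $r$ gives

$$\frac1nI(S;\bar Y|Y)\le\max_s\int\Big[\sum_zr(z|y)\,z_s\log z_s-w_s(y)\log w_s(y)\Big]\lambda(dy).$$

For a fine enough grid this is at most $\alpha/2$, by uniform continuity of $x\log x$. Then $I(U;S|Y)\le I(U;S|\bar Y)+\alpha n/2$ whenever $U-S-\bar Y-Y$.

It thus suffices to prove the theorem for $\bar Y$ with parameter $\alpha/2$, and to pass the measures in $\mathcal F$ through the channel from $\bar Y$ to $Y$. From now on $\mathcal Y$ is finite.

**Step 2: an intermediate signal.** Let $\mathcal V$ be the disjoint union of $\mathcal S$ and $\mathcal Y$. Put $\epsilon=\alpha/5$ and $R_j=R+j\epsilon$. Choose $0<\theta\le\min(\epsilon,1/4)$ with $\phi(2\theta)\le\alpha$.

Independently for each $i$, let $V_i=S_i$ with probability $\theta$, and $V_i=Y_i$ otherwise. Then $S-V-Y$. The memoryless channel $W'$ from $V$ to $Y$ applies $W$ to letters of $\mathcal S$ and copies letters of $\mathcal Y$. Given $S_i=s$, the pair $(V_i,Y_i)$ has a connected support graph, because $s$ is adjacent to every possible output. Let $c$ be the constant of Theorem 1(b) for these laws.

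Choose $\eta\in(0,1/16)$ with $\eta+\phi(2\sqrt\eta)\le c\theta^2/3$, and put $k=\lceil3\log|\mathcal V|/\eta\rceil$. Finally, choose $0<\delta\le\theta^2/2$ so that $\kappa=2\phi(\sqrt\delta)$ satisfies $4k\kappa\le\epsilon$. None of these constants depends on $P_n$, and all estimates below are uniform in $P_n$.

**Step 3: construction of $\mathcal F$.** Take $\mathcal D_n$ from Theorem 5, and put $M=\lceil e^{nR_2}\rceil$. A *reference law* $\pi$ is obtained as follows. Average $M$ members of $\mathcal D_n$, spread the mass of each point uniformly over its Hamming ball of radius $\sqrt\delta\,n$, and mix the result equally with the uniform law on $\mathcal V^n$. There are at most $|\mathcal D_n|^M$ reference laws.

Fix one of them. Let $\pi_Y$ be its output law under $W'$, and let $\pi(\cdot|y)$ be the posterior. The kernel

$$A(v,v')=\sum_yW'(y|v)\,\pi(v'|y)$$

is reversible for $\pi$. Call a nonempty set $\mathcal C$ a *cluster* if

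$$\pi(\mathcal C)\le e^{-nR_2}\quad\text{and}\quad A(v,\mathcal C)\ge2e^{-\eta n}\ \text{ for all }v\in\mathcal C.$$

Choose a maximal family of disjoint clusters $\mathcal C_1,\mathcal C_2,\dots$, and let $\mathcal G$ be the complement of their union.

For $f\in L^2(\pi)$ supported on $\mathcal G$, define $\mathsf Tf(y)=\sum_vf(v)\pi(v|y)$. This is a contraction into $L^2(\pi_Y)$, and $A_{\mathcal G}=\mathsf T^*\mathsf T$ is the restriction of $A$ to $\mathcal G$. We count its large eigenvalues by a trace argument, as in [22], together with an ordering argument, as in [23].

Suppose that $\mathcal C\subset\mathcal G$ and $\pi(\mathcal C)\le e^{-nR_2}$. No subset of $\mathcal C$ is a cluster. We can therefore order its points so that $A(v_i,\{v_j:j\ge i\})<2e^{-\eta n}$. For $f\ge0$ supported on $\mathcal C$, Cauchy–Schwarz and reversibility give

$$\|A_{\mathcal G}f\|^2\le\langle f,Af\rangle\le2\sum_{i\le j}\pi(v_i)A(v_i,v_j)f(v_i)f(v_j)\le2\sqrt{2e^{-\eta n}}\,\|f\|^2.$$

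Now let $f\ge0$ be supported on $\mathcal G$, with $\mathbb E_\pi f\le1$. The set $\{f>e^{nR_2}\}$ has measure at most $e^{-nR_2}$. Splitting $f$ along this set gives

$$\|A_{\mathcal G}f\|\le2e^{-\eta n/4}\|f\|+e^{nR_2/2}.$$

The function $A_{\mathcal G}f$ satisfies the same hypotheses, so we may iterate. Start from $f_v=\mathbf 1_v/\pi(v)$, for which $\|f_v\|^2\le2|\mathcal V|^n$. For large $n$ we obtain $\|A_{\mathcal G}^kf_v\|\le3e^{nR_2/2}$, and hence

$$\operatorname{tr}A_{\mathcal G}^{2k}=\sum_{v\in\mathcal G}\pi(v)\|A_{\mathcal G}^kf_v\|^2\le9e^{nR_2}.$$

The eigenvectors with eigenvalue at least $e^{-2\kappa n}$ therefore span a space of dimension at most $9e^{n(R_2+4k\kappa)}\le9e^{nR_3}$.

Take a $1/n$-net of the ball of radius $e^{\kappa n/2}$ in this space. For each net element $p$, put the positive part of $(\mathsf Tp)\pi_Y$ in $\mathcal F$. Do this for every reference law. Then

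$$\log|\mathcal F|\le Mn^C+O(n)e^{nR_3}\le e^{n(R+\alpha)}.$$

**Step 4: choosing a reference law.** Given $P_n$, let $U_1$ be the variable supplied by Theorem 5. Put

$$\mathcal E_1=\{\imath(U_1;V)\le nR_1\},\qquad\psi_u(v)=\Pr[V=v,\mathcal E_1|U_1=u],\qquad\psi=\mathbb E\psi_{U_1}.$$

We apply soft covering [24]. Since $\psi_u\le e^{nR_1}P_V$, we have $\mathbb E\psi_{U_1}(v)^2\le e^{nR_1}P_V(v)^2$. For $M$ independent draws $u_i$ of $U_1$, it follows that

$$\mathbb E\Big\|\frac1M\sum_i\psi_{u_i}-\psi\Big\|_1\le e^{-\epsilon n/2}.$$

Thus there are values $u_i$ and laws $\nu_i\in\mathcal D_n$ with

$$\Big\|\frac1M\sum_i\psi_{u_i}-\psi\Big\|_1+\frac1{M\sqrt\delta}\sum_i\bar d(P_{V|u_i},\nu_i)\le2\sqrt\delta.$$

Let $\pi$ be the reference law built from the $\nu_i$. Couple each $P_{V|u_i}$ optimally with $\nu_i$, and discard the pairs at distance greater than $\sqrt\delta\,n$. A ball of this radius has at most $e^{\kappa n}/2$ points, so the remaining part of $\frac1M\sum_iP_{V|u_i}$ is at most $e^{\kappa n}\pi$. Markov's inequality and $\psi_u\le P_{V|u}$ now give

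$$\sum_v\big(\psi(v)-e^{\kappa n}\pi(v)\big)_+\le2\sqrt\delta.\tag{8}$$

**Step 5: both indices are common information.** Let $U_2=j$ if $V\in\mathcal C_j$, and $U_2=0$ if $V\in\mathcal G$. Put $B_j=\{y:\pi(\mathcal C_j|y)\ge e^{-\eta n}\}$.

For $v\in\mathcal C_j$, the cluster property gives $W'(B_j|v)\ge e^{-\eta n}$. By Theorem 1(a), given $V=v$, the observation lies within distance $2\sqrt\eta\,n$ of $B_j$ except with probability $e^{-2\eta n}$. Each $y$ belongs to at most $e^{\eta n}$ sets $B_j$, and so to at most $e^{n(\eta+\phi(2\sqrt\eta))}$ of their neighborhoods. Fano's inequality for lists gives $H(U_2|Y)\le c\theta^2n/2$ for large $n$.

Applying Theorem 1(b) conditionally on $S$, we get

$$cH(U_2|S)\le I(U_2;V|S)-I(U_2;Y|S)=H(U_2|Y,S)\le c\theta^2n/2.$$

Thus $U=(U_1,U_2)$ satisfies $U-V-S$ and

$$I(U;V|S)\le I(U_1;V|S)+H(U_2|S)\le\theta^2n.\tag{9}$$

Apply Theorem 1(a) conditionally on $(U,S)$. It gives a variable $V'$ whose conditional law is $P_{V|S}$, with $\mathbb Ed_H(V,V')\le\theta n$. Pass $V'$ through $W'$ to obtain $Y'$. Then $U-S-Y'$, the pair $(S,Y')$ has the law of $(S,Y)$, and $\mathbb Ed_H(V,Y')\le2\theta n$. Consequently,

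$$I(U;S|Y')=I(U;S)-I(U;Y')\le I(U;V)-I(U;Y')\le H(V|Y')\le\alpha n.$$

By definition, $\Pr[\imath(U;S)>nR]\le\Gamma_n(R,\alpha)$.

Let $\mathcal E_2=\{P(U_2)\ge e^{-nR_1}\}$. We have

$$\imath(U_1;V)=\imath(U_1;S)+\imath(U_1;V|S),\qquad-\log P(U_2)=\imath(U_2;S)-\log P(U_2|S).$$

By (1), each $\imath(U_i;S)$ is at most $\imath(U;S)+\epsilon n/2$ with probability $1-o(1)$. By (1) and (9), the probability that either remaining term exceeds $\epsilon n/2$ is at most $2\theta^2/\epsilon+o(1)$. Hence

$$\Pr[\mathcal E_1\cap\mathcal E_2]\ge1-\Gamma_n(R,\alpha)-2\epsilon-o(1).\tag{10}$$

**Step 6: the event $\mathcal E$.** Generate $\mathcal E$ from $V$ with fresh randomness, so that

$$\Pr[V=v,\mathcal E]=\min\{P_V(v),e^{\kappa n}\pi(v)\}\,\mathbf 1_{\mathcal G}(v).$$

The measure $\Pr[V\in\cdot\,,\mathcal E_1\cap\mathcal E_2]$ is at most $\psi$. It charges at most $e^{nR_1}$ clusters, each of $\pi$-mass at most $e^{-nR_2}$. By (8) and (10), for large $n$,

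$$\Pr[\mathcal E]\ge\Pr[\mathcal E_1\cap\mathcal E_2]-2\sqrt\delta-e^{n(R_1+\kappa-R_2)}\ge1-\Gamma_n(R,\alpha)-\alpha.$$

For $0\le f\le1$, put $p_f(v)=\mathbb E[f(S);\mathcal E,V=v]/\pi(v)$. The measure to be approximated is $(\mathsf Tp_f)\pi_Y$. Since $0\le p_f\le e^{\kappa n}\mathbf 1_{\mathcal G}$ and $\mathbb E_\pi p_f\le1$, we have $\|p_f\|\le e^{\kappa n/2}$.

Projecting $p_f$ onto the eigenspace of Step 3 changes $\mathsf Tp_f$ by at most $e^{-\kappa n}\|p_f\|\le1/n$ in $L^2(\pi_Y)$. Moving to a net element costs another $1/n$. The $L^2(\pi_Y)$ norm bounds the $L^1(\pi_Y)$ norm, and taking positive parts does not increase the error. ∎

## Appendix C

**Proof of Theorem 7**

First fix $R,\alpha$, take $\mathcal F$ from Theorem 6, and suppose that $m\ge e^{n(R+2\alpha)}$. We show that both errors are at most $\Gamma_n(R,\alpha)+2\alpha$ for large $n$, uniformly in the source and target. We identify measures with their densities relative to a common dominating measure.

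**Prediction.** Consider the rules $y\mapsto\arg\min_{a\in\mathcal X}\varphi_a(y)$, with each $\varphi_a\in\mathcal F$. There are at most $|\mathcal F|^q$ of them. For each coordinate $j$, the learner minimizes the empirical risk over these rules.

Realize $\mathcal E$ so that $X-S-(Y,\mathcal E)$. Let $r_a$ be the density of $\mathbb E[\ell(a,X_j);\mathcal E,Y\in\cdot\,]$. Theorem 6, applied to $f(s)=\mathbb E[\ell(a,X_j)|S=s]$, gives $\varphi_a\in\mathcal F$ with $\|r_a-\varphi_a\|_1\le2/n$.

On $\mathcal E$, the corresponding rule has expected loss at most $\int\min_ar_a+2q/n$, and this integral is at most the Bayes risk of coordinate $j$. Off $\mathcal E$, the loss is at most one. Hoeffding's maximal inequality and averaging over $j$ give

$$\mathbb E\mathcal L(h_\Psi)-\mathcal L^*\le\Pr[\mathcal E^c]+\frac{2q}n+\sqrt{\frac{q\log|\mathcal F|}{2m}}.$$

**Distribution estimation.** We use a one-sided variant of Yatracos' method [25]. Put $k=\lceil\sqrt n\rceil$. Each list of at most $k$ members of $\mathcal F$ partitions $\mathcal Y^n$ into cells, according to the first density attaining the maximum. There are at most $k^2|\mathcal F|^k$ cells in all. By Hoeffding's inequality, with probability $1-o(1)$ the empirical law $P_\Psi$ is within $1/n$ of $P_Y$ on every cell.

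Call $\varphi\in\mathcal F$ *accepted* if $\varphi(B)\le P_\Psi(B)+3/n$ for every cell $B$. The pointwise maximum of at most $k$ accepted densities has mass at most $1+3k/n<2$.

Start with $\hat\varphi=0$. Replace it by $\max(\hat\varphi,\varphi)$ as long as some accepted $\varphi$ increases its mass by more than $2/k$. This stops in fewer than $k$ steps. Output a probability density $\hat P\ge\hat\varphi/(1+3k/n)$.

On the event above, the member $\varphi^*$ approximating $\Pr[\mathcal E,Y\in\cdot\,]$ is accepted. The stopping rule gives $\int(\varphi^*-\hat\varphi)_+\le2/k$. So $\Pr[\mathcal E,Y\in\cdot\,]$ lies below $P_Y$, and below $\hat P$ up to mass $2/n+2/k+3k/n$. Hence

$$\mathbb E\,\mathrm{TV}(\hat P,P_Y)\le\Pr[\mathcal E^c]+o(1).$$

**Choice of parameters.** Let $j=j(n)\to\infty$ slowly enough that these bounds hold for all parameter pairs $(i/j,1/j)$ with $1\le i\le j^2$. Given $m$, use the largest such $i$ with $e^{n(i+2)/j}\le m$. If $\frac1n\log m\to R$, then $i/j\to R$, and both errors are at most $\Gamma_n(i/j,1/j)+2/j$. By monotonicity, their limit superior is at most $\Gamma(R-)$.

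**Extensions.** Apply the same procedures at the extended length. Write $(Y,Y_T)$ for the output of $(S,T)$. Suppose that $U-(S,T)-(Y,Y_T)$ and $I(U;S,T|Y,Y_T)=o(n)$. Then $U-S-Y$, and

$$I(U;S|Y)\le I(U;S,T|Y,Y_T)+H(T)=o(n).$$

Also, $\imath(U;S,T)\le\imath(U;S)-\log P(T|S)$, and the last term is $o(n)$ in probability. So the error bound for the extension also has limit superior at most $\Gamma(R-)$. ∎

## Appendix D

**Proof of Theorem 8**

If $W$ has zero capacity, then $I(U;S)=I(U;S|Y)$, so $\Gamma(R')=0$ by (1). Assume therefore that the capacity is positive.

**A common function of the signal.** By a diagonal argument, there are variables $U-S-Y$ with $I(U;S|Y)=o(n)$ and

$$\limsup_n\Pr[\imath(U;S)>nR']\ge\Gamma(R').$$

Take $\Omega$ from Theorem 4, independent also of the channel noise. Since $I(U;Y|\Omega)=I(U,\Omega;Y)\ge I(U;Y)$,

$$H(U|Y,\Omega)\le I(U;S)-I(U;Y)+O(\log n)=o(n).$$

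Moreover, $-\log P(U|\Omega)=\imath(U;S)+\imath(\Omega;S|U)$. By (1) and Markov's inequality, we can fix a value of $\Omega$ for which $U$ becomes a function $J$ of $S$ with

$$H(J|Y)\le\epsilon_n^2n,\qquad\limsup_n\Pr\big[P(J)\le e^{-nR'+\sqrt n}\big]\ge\Gamma(R').\tag{11}$$

Here $\epsilon_n\to0$, and we may assume $\epsilon_n\ge n^{-1/2}$.

**Making $J$ decodable.** With probability at least $1-\epsilon_n$, the value $J$ belongs to the list $\{j:P(j|Y)\ge e^{-\epsilon_nn}\}$, which has at most $e^{\epsilon_nn}$ members. By random hashing, some function of $J$ with $\lceil e^{2\epsilon_nn}\rceil$ values identifies $J$ within this list with probability $1-o(1)$.

By the channel coding theorem, $O(\epsilon_nn)$ appended symbols can carry this hash, together with one further message in $\{1,\dots,n\}$, with vanishing maximal error probability. In every such extension, both $J$ and the further message can be decoded with vanishing error.

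Let $\mathcal J$ be the set of values of $J$ in the $m$ training examples. Since $me^{-nR'+\sqrt n}\to0$, (11) shows that a fresh example satisfies

$$\limsup_n\Pr[J\notin\mathcal J]\ge\Gamma(R').\tag{12}$$

**Part (a).** Let the further message be $\chi(J)$, where $\chi$ is a uniformly random function into $\{1,\dots,n\}$. Write $\hat J(y)$ and $\hat\chi(y)$ for the two decoders, and put

$$B=\{y:\ \hat J(y)\notin\mathcal J,\ \ \hat\chi(y)=\chi(\hat J(y))\}.$$

Given the training signals and observations, the values of $\chi$ outside $\mathcal J$ are still uniform. Hence $\mathbb E\hat P(B)\le1/n$. The true output law of the extension gives $B$ expected mass at least $\Pr[J\notin\mathcal J]-o(1)$. Choosing the worst $\chi$ for each $n$ and using (12) proves (a).

**Part (b).** Keep the further message constant. Let $X=\chi(J)$, where $\chi$ is a uniformly random function into $\mathcal X$. Since $J$ is decodable, $\mathcal L^*\to0$ uniformly in $\chi$. When $J\notin\mathcal J$, the label is uniform and independent of everything the learner sees. The learner then errs with probability $1-1/q$. Choosing the worst $\chi$ for each $n$ and using (12) proves (b). ∎
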